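# The Value of Sight for the Canadian Traveller on Perfect Binary Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Canadian Traveller problem edge costs are random, and the traveller sees only the edges at her current vertex. Karger and Nikolova solved the problem on perfect binary trees with costs 0 and 1, where she never needs to cross back over an edge of cost 1. We ask what she gains by seeing $r$ edges ahead, and give sharp answers when costs are set by fair coins.

With costs 0 and 1, reaching a large depth $n$ costs about $n/(2^r\ln n)$, so each extra edge of sight asymptotically halves the cost. This requires turning back: policies that never recross a 1-edge can achieve only $n/(r\ln r\,\ln n)$. With costs 1 and $K$, turning back does not help to leading order, and the optimal cost per level is
$$1+\frac{K-1}{r\,(\log^* r+O(1))},$$
where $\log^*$ is the iterated logarithm. Any fixed bias towards cheap edges makes the excess over 1 doubly exponentially small in $r$.

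## 1 Introduction

The Canadian Traveller problem of Papadimitriou and Yannakakis [12] models a driver who knows the map but learns the state of a road only on reaching it. Edge costs come from known distributions and stay fixed once drawn. A *policy* chooses each move from what has been seen so far, and aims to minimize the expected cost of the trip.

Karger and Nikolova [7] single out the decision to turn back as a central difficulty. On a perfect binary tree with independent, identically distributed costs 0 and 1, they find that this difficulty disappears. To reach a leaf, the traveller should explore everything she can reach for free, cross the deepest 1-edge she has found, and repeat. She never recrosses a 1-edge.

That policy relies on her knowing nothing about what lies behind a 1-edge. Suppose instead that she sees $r$ edges ahead. How much does she save, and is it still safe never to turn back?

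**Our Results** We answer both questions for the two cost models of [7], with the two values equally likely.

For costs 0 and 1, fixed $r$ and depth $n\to\infty$, the optimal expected cost is $n/(2^r\ln n)$, up to a relative error that is doubly exponentially small in $r$ (Theorem 4). Our policy crosses back over most of the 1-edges it uses. The best policy that never does so is worse by a factor asymptotic to $2^r/(r\ln r)$ (Theorem 5).

For costs 1 and $K>1$, the traveller can manage with one $K$-edge per $r(\log^*r+O(1))$ levels while moving only forward. No policy improves on this beyond the $O(1)$ term, even by turning back (Theorem 7). The iterated logarithm arises as follows. If $xr$ cheap routes reach her horizon, then $r$ steps later she must have committed to one of them, and the best one has only about $r\log x$ cheap continuations. Her supply therefore runs out after about $\log^*r$ such stretches. A single well-placed $K$-edge renews it.

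Finally, if the cost 1 has probability $p>1/2$, the excess cost per level falls to $\exp(-(2p)^{r+o(r)})$ (Theorem 8).

**Related Work** The problem is PSPACE-complete in general [6] and NP-hard on series-parallel graphs [5]. Remote observation of edges has been studied as a planning problem, both with paid sensing [3] and with vantage points [9].

The closest quantitative results concern search in random trees, begun by Karp and Pearl [8] and continued by McDiarmid [11], Aldous [1] and Pemantle [13]. There the resource is the number of edges inspected, and abandoned branches do not count towards the cost of the path. For fair coins, Pemantle shows that finding a path with a fraction $\varepsilon$ of expensive edges takes $\Theta(n/\varepsilon)$ inspections.

Bramson [4] showed that, for fair coins, the best path of length $r$ typically has about $\log_2\log r$ expensive edges. The usual lookahead rule, which walks to the best vertex $r$ levels down and repeats, therefore meets that many per $r$ levels. Theorem 7 improves on this by a factor of order $\log\log r\cdot\log^*r$. We know of no earlier matching bounds for fair coins and limited sight.

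Our decomposition into cheap clusters follows [4, 7]. The branching-process estimates in Lemma 1 are classical [2, 10], and we prove the forms we need.

## 2 Problem formulation and Preliminaries

Consider the infinite rooted binary tree. Each edge is independently *cheap* with probability $p$ and *expensive* otherwise. Except in Sections 5.1 and 5.3, $p=1/2$.

A traveller with *sight* $r$ starts at the root. On visiting a vertex she learns the cost of every edge whose endpoints are both within $r$ edges of it. The standard problem is $r=1$. Since she has visited all ancestors of her position, she knows exactly the edges within $r$ levels below some visited vertex.

She may move in either direction, pays for every crossing, and must reach depth $n$ almost surely. Let $\mathrm{OPT}_n(r)$ be the optimal expected cost. Edges below depth $n$ act only as a random seed, so this is the problem on the perfect binary tree of depth $n$. In lower bounds we may assume that the policy is deterministic.

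The letters $c,C$ denote positive constants, independent of $n$ and $r$, which may change from line to line. We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most 1.

### 2.1 Background on branching processes

A *cheap descendant* of $u$ is a vertex reached from $u$ by a downward path of cheap edges. These vertices, including $u$, form the *cluster* $\Gamma(u)$. Let $Z_j(u)$ count those exactly $j$ levels below $u$. Then $(Z_j)$ is a branching process with Binomial$(2,p)$ offspring. The *height* $H$ of the cluster is the last $j$ with $Z_j>0$.

**Lemma 1.** *Let $p=1/2$.*

*(a) $\Pr(Z_j>0)\le 4/j$, and $j\Pr(Z_j>0)\to4$.*

*(b) $ct^{-1/2}\le\Pr(|\Gamma|\ge t)\le Ct^{-1/2}$ for $t\ge1$.*

*(c) $\mathbf E(1+t)^{Z_j}\le 1+t/(1-jt/4)$ for $0\le t<4/j$.*

*(d) For every $\eta>0$ there is $x_0$ such that $\Pr(Z_j\ge xj/4)\ge e^{-(1+\eta)x}/j$ whenever $x_0\le x\le j^{1/3}$.*

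*Proof.* See Appendix. □

An *exit* of a cluster is an expensive edge leading down from it, and the cluster below an exit is a *child*. A finite cluster has $B=|\Gamma|+1$ exits. Given the cluster, the subtrees below its exits are independent copies of the whole tree.

The $M$ deepest exits, or all exits if there are fewer, lie at least $H-M$ levels below the top of the cluster. This is trivial if $H\le M$. Otherwise, the vertex $M$ levels above a deepest vertex has more than $M$ cheap descendants, and hence more than $M$ exits below it.

The *width* of a cluster is $Y=Z_{r-1}$. The traveller can see the width of a child before crossing into it. Put $n'=\lceil n/\ln n\rceil$. Below level $r-1$, a cluster of width $y$ consists of $y$ independent clusters. So by Lemma 1(a), for fixed $r$ and $n\to\infty$,
$$\mathbf E[\min(H,n')\mid Y=y]=(4y+o(1))\ln n.\tag{1}$$

### 2.2 An easy version: sight one

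For $r=1$ and costs 0 and 1, each payment by the policy of [7] gains an independent copy of $H+1$ levels. Truncate the gains at $n'$. Then (1) and Wald's identity bound the expected cost by $(1+o(1))\,n/(4\ln n)$. Every cluster has width 1 here, so Lemma 2 below gives a matching lower bound.

## 3 Trees with (0, 1) Bernoulli edges

In this section we find the value of sight when the costs are 0 and 1. Here and in Section 4, $o(1)$ refers to $n\to\infty$ with $r$ fixed.

Let $N$ be the number of distinct 1-edges that a policy crosses. Let $\Gamma_1,\dots,\Gamma_N$ be the clusters below them, in order of entry, and let $\Gamma_0$ be the cluster of the root. Just before first entering $\Gamma_k$, the traveller knows exactly $r-1$ levels below its top. The deeper edges of that subtree are independent of her history.

We first show that progress must be bought with width.

**Lemma 2.** *Every policy satisfies*
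$$n\le r(1+\mathbf EN)+4(1+\ln n)\Big(1+\mathbf E\sum_{k=1}^NY_k\Big).$$

*Proof.* The path from the root to the final vertex meets only entered clusters, and has at most $H_k+1$ vertices in $\Gamma_k$. Hence $n\le\sum_{k=0}^N\min(H_k+1,n)$.

Given the history before entering $\Gamma_k$, Lemma 1(a) bounds the probability that $H_k\ge r-1+j$ by $4Y_k/j$. The $k$th term therefore has conditional mean at most $r+4Y_k(1+\ln n)$. The same bound holds for $\Gamma_0$ given its width, and $\mathbf EY_0=1$. Sum over $k$. □

Width is at most $2^{r-1}$, so a round trip over a 1-edge buys at most $2^{r-2}$ per unit of cost. A one-way crossing could buy twice as much, but we show that this rarely happens. Call a cluster *rich* if its width exceeds $2^{r-2}$. Call it *lucky* if one of its great-grandchildren is rich.

**Lemma 3.** *Given any history before its first entry, a cluster is lucky with probability at most $\delta_r=\min\{1,Ce^{-c2^r/r}\}$.*

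*Proof.* We may assume $r\ge4$. Let $h$ be the top of the cluster, and condition on the history. The first $r-1$ levels below $h$ are then fixed, and the deeper edges are independent fair coins. For $0\le i\le3$, let $\rho_i$ be the supremum, over vertices $u$ at least $3-i$ levels below $h$, of the probability that $\Gamma(u)$ has a rich descendant in the $i$th generation of clusters.

If $u$ is at least three levels below $h$, the width of $\Gamma(u)$ arises from at most $2^{r-4}$ individuals branching for fewer than $r$ generations. Apply Lemma 1(c) with $t=1/r$, and use $(1+1/r)^r\ge2$:
$$\rho_0\le\exp\Big(\frac43\cdot\frac{2^{r-4}}r\Big)\,2^{-2^{r-2}/r}\le e^{-2^{r-4}/r}.$$

For any $u$ in the subtree of $h$, the number $B$ of exits of $\Gamma(u)$ is at most $2^r$ plus the sizes of at most $2^r$ unconditioned clusters. Lemma 1(b) gives $\mathbf EB^{1/3}\le C2^r$. Revealing $\Gamma(u)$ does not change the law of the subtrees below its exits, so
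$$\rho_{i+1}\le\mathbf E\min(1,B\rho_i)\le C2^r\rho_i^{1/3}.$$
Three applications give the required bound on $\rho_3$. □

**Theorem 4.** *With costs 0 and 1 and any fixed $r\ge1$,*
$$\frac{1-o(1)}{1+\delta_r}\cdot\frac n{2^r\ln n}\ \le\ \mathrm{OPT}_n(r)\ \le\ (1+o(1))\frac n{2^r\ln n}.$$

*Proof. Lower bound.* Let $T$ be the cost of a policy, and let $m$ be the number of 1-edges on the path from the root to its final vertex. Every other 1-edge it uses is crossed at least twice. Thus $T\ge2(N-m)+m\ge N$.

Consider the $m$ non-root clusters on the path. Apart from the first three, each rich one lies three generations below a distinct lucky non-root cluster on the path. If $Q$ of the clusters $\Gamma_1,\dots,\Gamma_N$ are lucky, then
$$\sum_{k=1}^NY_k\le2^{r-1}(N-m)+2^{r-2}(m+3+Q)\le2^{r-2}(T+3+Q).$$
Lemma 3 gives $\mathbf EQ\le\delta_r\mathbf EN\le\delta_r\mathbf ET$. Substituting in Lemma 2 proves the bound.

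*Upper bound.* Put $M=\lceil\sqrt{\ln n}\,\rceil$. Call a cluster *large* if it has at least $M$ vertices, and *full* if it has width $2^{r-1}$. A cluster is full with a probability $\varphi>0$ that depends only on $r$.

The traveller first crosses deepest exits until she is in a large cluster, which becomes her *base*. By Lemma 1(b) this costs $O(\sqrt M)$ in expectation. She then repeats the following phase, stopping as soon as she reaches depth $n$.

1. Explore the base and list its $M$ deepest exits.
2. Go through the list. Whenever the child is full, cross into it and explore it. If it is large, make it the base and end the phase. Otherwise cross back.
3. If the list runs out, cross the first listed exit. Keep crossing deepest exits until in a large cluster, and make that the base.

The choice of a base does not depend on the subtrees below its exits. The phases are therefore independent and identically distributed.

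Define the *gain* of a phase as $\min(H,n')-M$ if it ends in step 2 at a base of height $H$, and as $-M$ otherwise. The depth of the bottom of the base increases by at least the gain.

Let $\nu\ge\varphi$ be the expected number of children entered in step 2. Apply Wald's identity to the listed children, stopped at the first that is full and large. A cluster that is not large has $H<M$, so (1) shows that the expected gain is
$$\nu\,\mathbf E[\min(H,n')\mathbf 1_{\text{large}}\mid\text{full}]-M\ \ge\ \nu\,(2^{r+1}-o(1))\ln n.$$

Each listed child is full and large with probability at least $c\varphi/\sqrt M$. Step 3 therefore has probability at most $e^{-c\varphi\sqrt M}$, and it costs $O(\sqrt M)$ in expectation when it occurs. So a phase has expected cost at most $2\nu+o(1)$.

The trip is over by the time the gains first total at least $n$, and their total is then at most $n+n'$. Wald's identity bounds the expected cost by
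$$O(\sqrt M)+\frac{(n+n')(2\nu+o(1))}{\nu(2^{r+1}-o(1))\ln n}=(1+o(1))\frac n{2^r\ln n}.\qquad\square$$

## 4 Nonoptimality of never turning back

In this section we measure the loss from keeping the rule that is optimal for $r=1$. Call a policy *one-way* if it never crosses a 1-edge upward. It may still roam freely within a cluster. Let $\mathrm{OW}_n(r)$ be the optimal expected cost among one-way policies.

**Theorem 5.** *For every $\varepsilon>0$, all sufficiently large $r$, and all $n\ge n_0(r,\varepsilon)$,*
$$(1-\varepsilon)\frac n{r\ln r\,\ln n}\le\mathrm{OW}_n(r)\le(1+\varepsilon)\frac n{r\ln r\,\ln n}.$$

*Proof.* Fix a small $\eta>0$ and let $r$ be large.

*Lower bound.* The idea is that finding a wide child requires many exits to choose from, and a wide cluster supplies only polynomially many.

For a cluster let $W=\max_{0\le j<r}Z_j$, so that $W\ge\max(1,Y)$. Put
$$t=4(1-\eta)/r,\qquad s=4(1-\eta/2)/r,\qquad\psi(w)=w(1+t)^w.$$
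Doob's inequality for the submartingale $(1+s)^{Z_j}-1$, with Lemma 1(c), gives
$$\Pr(W\ge w)\le\frac{2s/\eta}{(1+s)^w-1}.$$
This is at most $2/(\eta w)$ for $w\le r$, and at most $16(1+s)^{-w}/(\eta r)$ for $w>r$. Sum these bounds against $\psi(w)-\psi(w-1)=(1+wt)(1+t)^{w-1}$, using $(1+t)/(1+s)\le e^{-\eta/r}$. The result is
$$\lambda:=\mathbf E\psi(W)\le C_\eta\ln r.$$

Next we bound the number of exits of a cluster, given its first $r-1$ levels. Let $S$ be the total size of the $Y$ independent clusters starting at level $r-1$. For $x\ge1$, Lemma 1(b) gives
$$\Pr(S\ge xW^2)\le\frac{W\,\mathbf E\min(|\Gamma|,xW^2)}{xW^2}\le\frac C{\sqrt x}.$$
Also $B\le rW+S\le W(r+W)(1+S/W^2)$. Hence, given the history before entering $\Gamma_k$,
$$\mathbf E[\ln B_k\mid\text{history}]\le\ln W_k+\ln r+\ln(1+W_k/r)+C.\tag{2}$$

Now consider every finite sequence of clusters that starts at the root cluster and passes from parent to child. Give a sequence with $m\ge0$ steps the weight
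$$\prod_{k=1}^m\frac{\psi(W_k)}{2\lambda B_{k-1}}.$$
A cluster has $B$ unconditioned children, so by induction the sequences with $m$ steps have expected total weight $2^{-m}$. All sequences together have expected total weight 2.

A one-way policy follows one such sequence and pays $N$. We may assume $\mathbf EN<\infty$. By Jensen's inequality, the expected logarithm of the weight of its sequence is at most $\ln2$. Since $\mathbf E\ln B_0\le C$ and $\ln B_N\ge0$,
$$\mathbf E\sum_{k=1}^N\big(\ln W_k+W_k\ln(1+t)\big)\le C+\ln(2\lambda)\,\mathbf EN+\mathbf E\sum_{k=1}^N\ln B_k.$$
Insert (2), cancel the terms $\ln W_k$, and use $\ln(1+x)\le\eta x+\ln(1/\eta)$:
$$\Big(\ln(1+t)-\frac\eta r\Big)\mathbf E\sum_{k=1}^NW_k\le C+(\ln r+\ln\ln r+C_\eta)\,\mathbf EN.$$
For large $r$ the coefficient on the left is at least $(4-6\eta)/r$. Therefore
$$\mathbf E\sum_{k=1}^NY_k\le Cr+(1+O(\eta))\frac{r\ln r}4\,\mathbf EN,$$
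and Lemma 2 gives the lower bound.

*Upper bound.* In each cluster the traveller lists the $r^2$ deepest exits, or all exits if there are fewer. She crosses into the widest listed child, breaking ties from the left.

Let $\mathcal G_k$ record $\Gamma_0,\dots,\Gamma_{k-1}$ and the widths of their children. Given $\mathcal G_k$, the cluster $\Gamma_k$ is conditioned only on its width.

Call a cluster *wide* if its width is at least $y=(1-3\eta)\,r\ln r/4$. By Lemma 1(d), an unconditioned cluster is wide with probability at least $r^{-2+2\eta}$. A wide cluster contains at least $r$ independent clusters. By Lemma 1(b) it has at least $r^{2-\eta}$ exits, except with probability $\exp(-cr^{\eta/2})$. So the successor of a wide cluster fails to be wide with probability at most $\beta=2\exp(-cr^{\eta/2})$.

Let $I_k$ indicate that $\Gamma_k$ is not wide. Every cluster has an exit, so
$$\mathbf E[I_{k+1}-I_k\mid\mathcal G_k]\le\beta-r^{-2}I_k.\tag{3}$$
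Let $\sigma$ be the first $k$ with $\sum_{i=1}^k(\min(H_i,n')-r^2)\ge n$. The trip costs at most $\sigma$. Put $\sigma'=\min(\sigma,b)$ for an integer $b$. The event $\{k\le\sigma'\}$ is $\mathcal G_k$-measurable, so summing (3) gives
$$\mathbf E\sum_{k=1}^{\sigma'}I_k\le r^2(1+\beta\,\mathbf E\sigma').$$
Together with (1), this yields
$$n+n'\ge(4y-o(1))\ln n\,\big((1-r^2\beta)\mathbf E\sigma'-r^2\big)-r^2\,\mathbf E\sigma'.$$
Letting $b\to\infty$ gives $\mathbf E\sigma\le(1+o(1))\,n/\big(4y(1-r^2\beta)\ln n\big)$. Since $r^2\beta\to0$ as $r\to\infty$ and $\eta$ is arbitrary, the theorem follows. □

## 5 Trees with positive Bernoulli edges

In this section cheap edges cost 1 and expensive edges cost a fixed $K>1$, so exploration is no longer free. Constants may depend on $K$ and $p$.

A policy for the first $n$ levels can ignore all deeper edges. Hence $\mathrm{OPT}_n(r)$ is subadditive in $n$, and the *excess cost per level*
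$$\Delta_r=\lim_{n\to\infty}\frac{\mathrm{OPT}_n(r)}n-1$$
exists.

### 5.1 A lower bound for all policies

Let $0<p<1$, and put $\ell=\lceil K\rceil$ and $R=r+\ell$. Define a Markov chain by $U_0=2^R$, with $U_{j+1}$ the maximum of $U_j$ independent copies of $Z_R$. The empty maximum is 0. Let $\tau$ be the first time the chain hits 0.

**Lemma 6.** $\displaystyle\Delta_r\ge\frac{K-1}{R\,(2+\mathbf E\tau)}.$

*Proof.* Fix a policy, and continue it past depth $n$ by always taking the left child. Let $v_i$ be the first vertex it visits at depth $iR$. *Block $i$* is the part of the walk between its first visits to $v_i$ and $v_{i+1}$.

Call a block *clean* if it crosses no expensive edge and makes fewer than $\ell$ upward steps. Otherwise call it *dirty*. Every block costs at least $R$. A dirty block costs at least $R+K-1$, since each upward step adds two steps to the block.

Let $\mathcal F_i$ be generated by all edges down to depth $iR+r$. It determines the blocks before block $i$. For $i\ge1$ let $u_i$ be the vertex $\ell$ levels above $v_i$. Then $\mathcal F_i$ also determines $u_i$ and its cheap descendants $R$ levels down. The subtrees of those descendants are independent of $\mathcal F_i$.

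Suppose blocks $i-1$ and $i$ are clean. Block $i-1$ starts outside the subtree of $u_i$, and block $i$ stays inside it. Together they cross every edge on the path from $u_i$ to $v_{i+1}$, so that path is cheap. Thus $u_{i+1}$ is one of the $Z_R(u_i)$ cheap descendants of $u_i$ that lie $R$ levels down.

Let $\Lambda_i$ be the number of consecutive clean blocks starting with block $i$. For fixed $i$ put
$$N_j=Z_R(u_{i+1+j})\,\mathbf 1\{\Lambda_i\ge j+1\}.$$
Then $N_0\le2^R$. Given $\mathcal F_{i+1+j}$, the variable $N_{j+1}$ is at most a maximum of $N_j$ independent copies of $Z_R$. By induction, $N_j$ is stochastically dominated by $U_j$, conditionally on $\mathcal F_{i+1}$. Moreover $\Lambda_i\ge j+2$ forces $N_j\ge1$. Hence
$$\mathbf E[\Lambda_i\mid\mathcal F_{i+1}]\le1+\mathbf E\tau.$$

Let $D$ count the dirty blocks among the first $m=\lfloor n/R\rfloor$. We have
$$m\le\Lambda_0+\sum_{i<m}\mathbf 1\{\text{block }i\text{ is dirty}\}\,(1+\Lambda_{i+1}).$$
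Taking expectations gives $m\le(2+\mathbf E\tau)(1+\mathbf ED)$. The trip costs at least $mR+(K-1)D$, and the lemma follows. □

### 5.2 Fair edges

**Theorem 7.** *For $p=1/2$, as $r\to\infty$,*
$$\Delta_r=\frac{K-1}{r\,(\log^*r+O(1))}.$$
*The upper bound is achieved by a policy that only moves down.*

*Proof. Lower bound.* By Lemma 6 it suffices to show $\mathbf E\tau\le\log^*R+C$. For all $x\ge0$,
$$\Pr(Z_R>xR)\le8\cdot2^{-x}/R.$$
This follows from Lemma 1(a) for $x\le1$, and from Lemma 1(c) with $t=1/R$ for $x\ge1$. So $X_j=U_j/R$ satisfies
$$\mathbf E[X_{j+1}\mid X_j]\le\int_0^\infty\min(1,8X_j2^{-x})\,dx\le f(X_j),\qquad f(x)=\log_2(1+x)+5.$$
As $f$ is concave, $\mathbf EX_{j+1}\le f(\mathbf EX_j)$. The function $f$ maps $[0,256]$ into $[0,14]$, and $f(x)/2\le\log_2(x/2)$ for $x\ge256$. Hence $\mathbf EX_{j_0}\le256$ for some $j_0\le\log^*R+C$.

Let $g(0)=0$ and $g(x)=x+A$ for $x>0$, where $A$ is a large constant. We claim that $g(X_j)$ drops by at least 1 in conditional expectation whenever $X_j>0$. For $X_j\ge256$ this follows from $f(x)\le x-1$. For $0<X_j<256$ and $R\ge8$, the chain dies at the next step with probability at least $(1-4/R)^{256R}\ge c$. The next value of $g$ then has mean at most $14+(1-c)A\le A-1$.

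By optional stopping, $\mathbf E\tau\le j_0+\mathbf Eg(X_{j_0})\le\log^*R+C$.

*Upper bound.* Let $a_0\ge8$ be a large absolute constant, and put $a_{i+1}=\exp(10a_i^2)$. For large $r$, let $L$ be the largest index with $36a_L^2\le\ln r$. The numbers $b_i=40a_i^2$ satisfy $b_{i+1}\le2^{b_i}$ and $b_{L+1}>\ln r$. Therefore $L\ge\log^*r-C$.

For $0\le i\le L$ put $\ell_i=\lceil r/a_i\rceil$, so that $\ell_i\le2r/a_i\le r/4$. Call a vertex $u$ an *$i$-camp* if $Z_{\ell_i}(u)\ge a_ir$. Lemma 1(d), with $\eta=1$ and $x=4a_i^2$, gives
$$\Pr(u\text{ is an }i\text{-camp})\ge e^{-8a_i^2}/r.\tag{4}$$
The same lemma gives $\Pr(Z_j\ge r)\ge c/r$ for $r/4\le j\le r$. Among $r$ vertices of one level, (4) yields an $i$-camp with probability at least $e^{-8a_i^2}/2$. Since $a_0$ is large, for $r/4\le j\le r$ we obtain
$$\Pr(\text{some cheap descendant of }u,\ j\text{ levels down, is an }i\text{-camp})\ge e^{-9a_i^2}/r.\tag{5}$$

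The policy uses a fallback called *search*: descend $r$ levels along the leftmost path, and repeat until standing at an $L$-camp. By (4), a search crosses at most $r^{9/4}$ edges in expectation. The traveller begins with a search and sets $i=L$. At an $i$-camp $u$ she takes the first available option:

1. If $i\ge1$, walk along cheap edges to an $(i-1)$-camp $r-\ell_{i-1}$ levels down, and decrease $i$ by one.
2. Walk to an $L$-camp $r-\ell_L$ levels down, using at most one expensive edge, and set $i=L$.
3. Search, and set $i=L$.

Options 1 and 2 can be checked from $u$ with sight $r$. When she arrives at an $i$-camp, all her decisions so far depend only on edges down to $\ell_i$ levels below it. Let $S$ be the set of its cheap descendants at that level. Then $|S|\ge a_ir$, and the subtrees of the vertices of $S$ are independent and unconditioned.

For option 1, apply (5) to each vertex of $S$ with $j=r-\ell_i-\ell_{i-1}$. For $i\ge1$, the option is unavailable with probability at most
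$$\exp\big(-a_ie^{-9a_{i-1}^2}\big)=\exp\big(-e^{a_{i-1}^2}\big)\le1/a_{i-1}.\tag{6}$$

For option 2, take $w\in S$. By Lemma 1(a) and (b), with probability at least $c/\sqrt r$ the cluster of $w$ has at least $r$ vertices and height below $r/5$. It then has at least $r$ exits, and their lower ends lie between $r/4$ and $r$ levels above the required level. By (5), each exit independently leads along cheap edges to a suitable $L$-camp with probability at least $r^{-5/4}$. So $w$ provides option 2 with probability at least $cr^{-3/4}$. Since $|S|\ge r$,
$$\Pr(\text{option 2 is unavailable})\le\exp(-cr^{1/4}).\tag{7}$$

A *cycle* starts with $i=L$ and ends when option 2 or 3 is next completed. The following bounds hold given all decisions before the cycle.

A cycle has at most $L+1$ rounds. By (7), its expected number of expensive edges is at most
$$1+(L+1)\,r^{9/4}e^{-cr^{1/4}}\le1+1/r.$$
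By (6), for each $i<L$ the cycle reaches index $i$ with probability at least $1-\sum_{k\ge i}1/a_k\ge1-2/a_i$. The move that does so descends $r-\ell_i\ge r(1-2/a_i)$ levels. So the uses of option 1 descend, in expectation, at least
$$r\sum_{i<L}(1-4/a_i)\ge r(L-1)$$
levels per cycle. They never descend more than $rL$.

By optional stopping, the expected number of cycles begun before depth $n$ is at most $(n+rL)/(r(L-1))$. Hence
$$\Delta_r\le\frac{(K-1)(1+1/r)}{r(L-1)}\le\frac{K-1}{r(\log^*r-C)}.\qquad\square$$

### 5.3 Biased edges

For $p>1/2$ infinite cheap paths exist. A traveller with finite sight cannot follow one forever, but she is forced off them very rarely.

**Theorem 8.** *For fixed $1/2<p<1$, as $r\to\infty$,*
$$\Delta_r=\exp\big(-(2p)^{\,r+O(r^{2/3})}\big).$$

*Proof.* Write $\mu=2p$.

*Lower bound.* The numbers $t_j=\mathbf E(1+t_0)^{Z_j}-1$ satisfy $t_{j+1}=\mu t_j(1+pt_j/2)$. Take $t_0=c\mu^{-R}$, with $c\le1/2$ so small that $\prod_{i\ge1}(1+c\mu^{-i})\le2$. By induction, $t_j\le2c\mu^{j-R}\le1$ for $j\le R$. Markov's inequality now gives $\Pr(Z_R>CR\mu^R)\le2^{-R-1}$ for a suitable $C$.

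The chain of Lemma 6 never exceeds $2^R$. So from any state it moves to a state at most $CR\mu^R$ with probability at least $1/2$. From there it dies with probability at least $(1-p)^{2CR\mu^R}$. Thus $\mathbf E\tau\le\exp(O(r\mu^r))$, and Lemma 6 applies.

*Upper bound.* Put $m=\lceil r^{2/3}\rceil$ and $k=\lfloor r/m\rfloor$. Since $\mathbf EZ_m=\mu^m$ and $\mathbf EZ_m^2\le C\mu^{2m}$, the Paley–Zygmund inequality gives $\Pr(Z_m\ge\mu^m/2)\ge\alpha$ for a constant $\alpha\in(0,1)$. Choose a constant $0<\delta\le1/2$ whose binary entropy, in natural units, satisfies $h(\delta)\le-\frac14\ln(1-\alpha)$. Let $D_i=\delta^{i-1}\mu^m/2$. For large $r$ we have $D_i\ge4$ for all $i\le k$.

Call every vertex *$0$-good*. Call $u$ *$i$-good* if at least $D_i$ of its cheap descendants $m$ levels down are $(i-1)$-good. This is determined by the $im$ levels below $u$.

Set $\pi_0=1-\alpha$ and $\pi_i=\pi_{i-1}^{D_i/4}$. We claim that for $i<k$, given any values of these $im$ levels that make $u$ $i$-good, it fails to be $(i+1)$-good with probability at most $\pi_i$.

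The case $i=0$ is the choice of $\alpha$. For $i\ge1$, the vertex has $D\ge D_i$ cheap descendants $m$ levels down that are $(i-1)$-good. They independently fail to be $i$-good, each with probability at most $\pi_{i-1}\le1-\alpha$. If $u$ is not $(i+1)$-good, fewer than $\delta D$ of them succeed. A union bound over the set of successes bounds this probability by
$$e^{h(\delta)D}\pi_{i-1}^{D/2}\le\pi_{i-1}^{D/4}\le\pi_i,$$
which proves the claim. Furthermore,
$$\ln(1/\pi_{k-1})\ge c\prod_{i=1}^{k-1}(D_i/4)=\mu^{m(k-1)-O(k^2)}=\mu^{r-O(r^{2/3})}.$$

At a $(k-1)$-good vertex the traveller checks whether it is $k$-good, which she can do since $km\le r$. If it is, she walks to a $(k-1)$-good cheap descendant $m$ levels down. Otherwise, and at the start, she descends $r$ levels at a time until she stands at a $(k-1)$-good vertex. By the claim, each such attempt succeeds with probability at least $\alpha^k$.

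On each arrival, her decisions so far depend only on edges down to $(k-1)m$ levels below her. The next check therefore fails with probability at most $\pi_{k-1}$. There is at most one check per level, so $\Delta_r\le(K-1)\,r\alpha^{-k}\pi_{k-1}$, as required. □

## 6 Conclusion

On perfect binary trees with fair two-valued costs, the worth of sight depends sharply on whether cheap edges are free. If they are, the cost falls like $2^{-r}$, but only for a traveller willing to recross expensive edges. If they are not, the excess cost falls like $1/(r\log^*r)$, and a forward policy achieves this rate.

Theorems 4 and 5 fix $r$ before letting $n$ grow. The policy of Theorem 4 relies on clusters that are doubly exponentially rare in $r$, so it needs very deep trees. It would be interesting to find the optimal cost when $r$ grows with $n$, and the smallest $r$ at which recrossing improves the leading constant. We have not treated $p<1/2$.

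## References

[1] D. Aldous. Greedy search on the binary tree with random edge-weights. *Combinatorics, Probability and Computing*, 1:281–293, 1992.

[2] K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.

[3] Z. Bnaya, A. Felner, and S. E. Shimony. Canadian traveler problem with remote sensing. In *Proceedings of IJCAI*, 2009.

[4] M. Bramson. Minimal displacement of branching random walk. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 45:89–108, 1978.

[5] M. van Ee and R. Sitters. Approximation and complexity of multi-target graph search and the Canadian traveler problem. *Theoretical Computer Science*, 732:14–25, 2018.

[6] D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner. Complexity of Canadian traveler problem variants. *Theoretical Computer Science*, 487:1–16, 2013.

[7] D. Karger and E. Nikolova. Exact algorithms for the Canadian Traveller problem on paths and trees. Technical Report MIT-CSAIL-TR-2008-004, 2008.

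[8] R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 21:99–116, 1983.

[9] J. Lee and M. Ornik. Navigating in uncertain environments with heterogeneous visibility. arXiv:2603.03495, 2026.

[10] G. D. Makarov. Large deviations for a critical Galton–Watson process. *Theory of Probability and its Applications*, 25, 1980.

[11] C. J. H. McDiarmid. Probabilistic analysis of tree search. In *Disorder in Physical Systems*. Oxford University Press, 1990.

[12] C. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science*, 84:127–150, 1991.

[13] R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability*, 19:1273–1291, 2009.

## Appendix

*Proof of Lemma 1.* (a) The probabilities $q_j=\Pr(Z_j>0)$ satisfy $q_0=1$ and $q_{j+1}=q_j-q_j^2/4$. Hence $1/q_{j+1}-1/q_j=1/(4-q_j)$. This difference is at least $1/4$, so $q_j\le4/j$. It therefore tends to $1/4$, which gives $jq_j\to4$.

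(b) There are $\binom{2m}m/(m+1)$ possible clusters with $m$ vertices. Each fixes $m-1$ cheap edges and $m+1$ expensive ones, so it has probability $4^{-m}$. Stirling's formula gives $\Pr(|\Gamma|=m)=\Theta(m^{-3/2})$. Clusters are almost surely finite by (a), so summing over $m\ge t$ proves the claim.

(c) Write
$$G_j(t)=\mathbf E(1+t)^{Z_j}-1=\sum_{k\ge1}m_k(j)\,t^k,\qquad m_k(j)=\mathbf E\binom{Z_j}k.$$
Then $G_0=t$ and $G_{j+1}=G_j+G_j^2/4$, so
$$m_k(j+1)=m_k(j)+\frac14\sum_{a=1}^{k-1}m_a(j)\,m_{k-a}(j).$$
With the convention $0^0=1$, induction on $j$ gives
$$\Big(\frac{\max(j-k,0)}4\Big)^{k-1}\le m_k(j)\le\Big(\frac j4\Big)^{k-1}.\tag{8}$$
The inductive step uses $(k-1)z^{k-2}\le(z+1)^{k-1}-z^{k-1}\le(k-1)(z+1)^{k-2}$, valid for $z\ge0$ and $k\ge2$. Summing the upper bound in (8) against $t^k$ proves (c).

(d) Fix a small $\theta>0$, and put $s=j/4$, $Z=Z_j$ and $k=\lceil x/(1-\theta)\rceil$. Taking $x_0$ large makes both $k$ and $j$ large, with $k\le2j^{1/3}$. By (8),
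$$\mathbf E\binom Zk\ge(1-k^2/j)\,s^{k-1}\ge(1-\theta/4)\,s^{k-1}.$$
We split this expectation into three ranges.

If $Z<(1-\theta)ks$, then $\binom Zk\le(1-\theta)s\binom Z{k-1}$. By (8), this range contributes at most $(1-\theta)s^{k-1}$.

If $Z>(1+3\theta)ks$, put $i=\lfloor\theta k\rfloor$. For $k\le l<k+i$ and large $s$,
$$\binom Z{l+1}\Big/\binom Zl=\frac{Z-l}{l+1}\ge\frac{1+2\theta}{1+\theta}\,s.$$
By (8) applied to $m_{k+i}(j)$, this range contributes at most $\big(\frac{1+\theta}{1+2\theta}\big)^is^{k-1}\le(\theta/4)s^{k-1}$.

The middle range therefore contributes at least $(\theta/2)s^{k-1}$. In that range $Z\ge xs$ and $\binom Zk\le(eZ/k)^k\le e^{(1+3\theta)k}s^k$. Hence
$$\Pr(Z\ge xj/4)\ge\frac{2\theta}j\,e^{-(1+3\theta)k}.$$
Choosing $\theta$ small in terms of $\eta$, and then $x_0$ large, proves (d). □
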